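\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\journal{}

\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{frontmatter}

\title{A counting proof of Ueda's convergence results for Boolean securities in a distributed information market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ueda proved that the clearing price in a distributed information market converges to the true payoff in two cases: a parity security under a prior with independent bits of equal nonzero bias, and a totally symmetric security under a totally symmetric prior for which the payoff is correlated with each bit.
We derive both results from one short counting argument, without computing any posterior distribution.
\end{abstract}

\begin{keyword}
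Distributed information market; Common knowledge; Symmetric Boolean function
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
A fact is common knowledge when everyone knows it, everyone knows that everyone knows it, and likewise at every depth.
Aumann showed that agents who share a prior cannot have different posteriors for an event if those posteriors are common knowledge \cite{Aum1976}.
With finite information partitions, agreement can be reached by repeatedly announcing the posteriors \cite{GeaPol1982}, or only a suitable aggregate of posteriors or expectations, such as their mean \cite{McKPag1986,NBGMP1990}.

Feigenbaum et al.\ regarded the announced mean as the price of a security, and asked when the agreed price is the true payoff \cite{FFPS2005}.
Only weighted threshold functions have this property for every prior.
Ueda then showed that separable (or parity) securities have it when the private bits are independent with the same nonzero bias, and that totally symmetric securities have it when the prior is totally symmetric and the payoff is correlated with each bit \cite{Ued2020}.
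For each class, his proof calculates the opening bids, the first price, the posterior distribution given that price, and the bids under that posterior.

In this note, we prove both of Ueda's results, under his hypotheses, from a single lemma about the opening bids.
If every relevant player chooses between the same two bids, then the price counts how many players chose each, and in both classes this count fixes the payoff.
That the first price reveals this count is already visible in the formulas of Ref.~\cite{Ued2020}.
Our contribution is only to simplify the argument: the two proofs are merged, and every calculation beyond the first price is eliminated.

Section \ref{sec:model} defines the market and proves the lemma.
Section \ref{sec:previous} recalls earlier results, none of which is needed in our proofs.
Sections \ref{sec:separable} and \ref{sec:symmetric} treat separable and totally symmetric securities, respectively.
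Section \ref{sec:discussion} compares the argument with the original one.

\section{Model}
\label{sec:model}
We use the model of Refs.~\cite{FFPS2005,Ued2020}.
The state of the world is $\bm{\sigma}=(\sigma_1,\dots,\sigma_N)\in\{1,-1\}^N$, and player $i$ privately observes $\sigma_i$.
A security pays $g(\bm{\sigma})\in\{1,-1\}$.
The function $g$ and a prior $\mathcal{P}$ on the states are common knowledge, and the true state lies in the support of $\mathcal{P}$.
We write $\E$ for expectation under $\mathcal{P}$.
Bids and prices are functions on the support of $\mathcal{P}$, and equalities between such functions are meant at every state of the support.

In each round, every player bids her expectation of the payoff given her bit and the past prices.
The mean bid is then announced as the clearing price:
\begin{equation}
 b_{i,t}=\E\left[\,g \mid \sigma_i,c_1,\dots,c_t\,\right],
 \qquad
 c_{t+1}=\frac{1}{N}\sum_{i=1}^N b_{i,t}
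 \qquad (t=0,1,\dots).
 \label{eq:dynamics}
\end{equation}
Ref.~\cite{Ued2020} writes this rule as one Bayesian update per round.
The two descriptions agree, because conditioning on several events in turn is the same as conditioning on their intersection.
We call $b_{i,0}=\E[\,g\mid\sigma_i\,]$ the \emph{opening bid} of player $i$.

\begin{lemma}
\label{lem:count}
Let $R$ be a set of players, and let $K$ be the number of $i\in R$ with $\sigma_i=-1$.
Assume that
\begin{itemize}
 \item[(a)] $g$ is a function of $K$;
 \item[(b)] there are numbers $u\neq v$ such that every $i\in R$ has opening bid $u$ when $\sigma_i=1$ and $v$ when $\sigma_i=-1$, while every $i\notin R$ has a constant opening bid.
\end{itemize}
Then $c_t=g$ for all $t\geq 2$.
\end{lemma}

\begin{proof}
By (b), $Nc_1=(v-u)K+\mathrm{const}$, so $c_1$ determines $K$.
By (a), $g$ is therefore a function of $c_1$.
For $t\geq1$, the expectation in Eq.~(\ref{eq:dynamics}) is conditioned on $c_1$, so $b_{i,t}=g$ for every $i$, and $c_{t+1}=g$.
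\end{proof}

\section{Previous studies}
\label{sec:previous}
Two general facts are known about the dynamics (\ref{eq:dynamics}).
The first says that the players always reach agreement, a situation called the common knowledge equilibrium.
\begin{theorem}[McKelvey and Page \cite{McKPag1986}, Nielsen et al.\ \cite{NBGMP1990}]
For every $g$ and $\mathcal{P}$, after finitely many rounds the price stops changing and every bid equals the price.
\end{theorem}

The second says when the agreed price is correct regardless of the prior.
\begin{theorem}[Feigenbaum et al.\ \cite{FFPS2005}]
\label{thm:threshold}
The price converges to $g$ for every prior if and only if $g$ is a weighted threshold function, that is, there are real numbers $w_0,\dots,w_N$ such that $g(\bm{\sigma})=1$ exactly when $\sum_{i=1}^N w_i\sigma_i\geq w_0$.
\end{theorem}

The idea of reading a price as a linear equation in the private bits is due to Ref.~\cite{FFPS2005}, and Lemma \ref{lem:count} uses its simplest case.
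Closely related is the work of Chen, Mullen and Chu on markets with aggregate uncertainty \cite{CMC2006}.
They obtained convergence to the fully informed forecast for signals that are independent and identically distributed given the underlying state, a setting in which the number of positive signals likewise carries all the relevant information.

\section{Separable security}
\label{sec:separable}
A security is \emph{separable} if $g(\bm{\sigma})=\prod_{i=1}^N g_i(\sigma_i)$ with each $g_i$ taking values in $\{1,-1\}$.
Each factor is either a constant $\pm1$ or $\pm\sigma_i$, so
\begin{equation}
 g(\bm{\sigma})=\varepsilon\prod_{i\in R}\sigma_i
 \label{eq:parity}
\end{equation}
for a sign $\varepsilon$ and a set $R$ of players.
When $|R|\geq2$ this is not a weighted threshold function, and by Theorem \ref{thm:threshold} some hypothesis on the prior is needed.

\begin{proposition}[{Ueda \cite[Proposition 1]{Ued2020}}]
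\label{prop:separable}
Let $g$ be separable, and let
\begin{equation}
 \mathcal{P}(\bm{\sigma})=\prod_{i=1}^N\frac{e^{h\sigma_i}}{2\cosh h}
\end{equation}
with $h\neq0$.
Then $c_t=g$ for all $t\geq2$.
\end{proposition}

\begin{proof}
Take $R$ as in Eq.~(\ref{eq:parity}).
Then $g=\varepsilon(-1)^K$, which gives (a).
The bits are independent with mean $m=\tanh h\neq0$, so the opening bid of player $i$ is obtained from Eq.~(\ref{eq:parity}) by replacing every bit except her own with $m$.
It equals $\varepsilon m^{|R|-1}\sigma_i$ for $i\in R$ and $\varepsilon m^{|R|}$ for $i\notin R$.
This gives (b), and Lemma \ref{lem:count} applies.
\end{proof}

The hypothesis $h\neq0$ cannot be dropped when $|R|\geq2$.
For $h=0$, all opening bids are then $0$.
Conditioning on a constant price changes no bid, so $c_t=0$ for all $t\geq1$.

\section{Totally symmetric security}
\label{sec:symmetric}
A security or a prior is \emph{totally symmetric} if its value is unchanged by every permutation of $\sigma_1,\dots,\sigma_N$.

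\begin{proposition}[{Ueda \cite[Proposition 2]{Ued2020}}]
\label{prop:symmetric}
Let $g$ and $\mathcal{P}$ be totally symmetric, and assume that
\begin{equation}
 \E[g\sigma_1]\neq\E[g]\,\E[\sigma_1].
 \label{eq:correlated}
\end{equation}
Then $c_t=g$ for all $t\geq2$.
\end{proposition}

\begin{proof}
Take $R=\{1,\dots,N\}$.
States with the same $K$ differ by a permutation, which gives (a).
By (\ref{eq:correlated}), $\sigma_1$ is not constant, so $u=\E[\,g\mid\sigma_1=1\,]$ and $v=\E[\,g\mid\sigma_1=-1\,]$ are defined.
By symmetry, every player uses these two opening bids.
If $u=v$, then $\E[g]=u$ and $\E[g\sigma_1]=u\,\E[\sigma_1]$, contrary to (\ref{eq:correlated}).
This gives (b), and Lemma \ref{lem:count} applies.
\end{proof}

The prior need not have full support.
For totally symmetric $g$ and $\mathcal{P}$, condition (\ref{eq:correlated}) is also necessary unless $g$ is constant on the support.
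Indeed, two uncorrelated $\{1,-1\}$-valued variables are independent.
Hence, if (\ref{eq:correlated}) fails, every opening bid equals $\E[g]$, and so does every price.
For nonconstant $g$, this number lies strictly between $-1$ and $1$.

\section{Discussion}
\label{sec:discussion}
We have obtained both convergence results of Ref.~\cite{Ued2020} from Lemma \ref{lem:count}, with the price correct from the second round onward, as in the original proofs.
Three kinds of calculation in those proofs have become unnecessary.
The first is the evaluation of the posterior distributions, and of the later bids as ratios of constrained sums over states.
Once $g$ is a function of the price, it does not matter how a posterior weights the remaining states.
The second is the separate check that the price stays correct, since the lemma treats all $t\geq2$ at once.
The third is the closed form of the two coefficients of the opening bid in the symmetric case, where it suffices to know that $u\neq v$.

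The shorter proof also shows how little of the symmetry of the prior is used.
Proposition \ref{prop:symmetric} needs it only to ensure that the pair $(g,\sigma_i)$ has the same distribution for every $i$.
The same proof therefore applies to a totally symmetric security under any prior that satisfies (\ref{eq:correlated}) and is invariant under a transitive group of permutations of the players, such as the cyclic shifts.

The argument is limited to markets whose first price already determines the payoff, and it requires that this price be observed exactly.
It does not address securities that are learned over many rounds, or markets with noisy prices.

\end{document}
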